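# Optimal execution under a daily liquidity cycle: sharp horizons for well-posedness and price manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-neutral execution in the linear Almgren–Chriss model when permanent and temporary impact follow the same deterministic profile every day and trading lasts $n\ge2$ whole days. Unless permanent impact is constant, a profitable round trip exists for large $n$. We locate the transition in terms of a number $\Lambda$ computed from three daily averages. For one asset, $\Lambda$ is the liquidity-weighted standard deviation of permanent impact divided by twice the harmonic mean of temporary impact. Whatever the shape of the profile, the one-asset problem is well-posed if $\Lambda<\frac\pi n(1-\frac1{2n})$ and admits price manipulation if $\Lambda>\frac\pi n(1+\frac1{2n})$. Both constants are optimal. We also find the two optimal constants for any number of assets with symmetric cross-impact. The main tool is a sharp converse to an inequality of Gohberg and Krein, for Volterra operators with imaginary part of finite rank.

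## 1. Introduction

Large orders are split over time because trading moves prices. In the model of Almgren and Chriss (2001), each trade pays a temporary impact and leaves a permanent one. Such a model is suitable for optimization only if it excludes price manipulation, that is, round trips with negative expected cost (Huberman and Stanzl, 2004). One would also like optimal sell programs to contain no purchases (Alfonsi et al., 2012).

Both requirements become delicate when liquidity varies. For transient impact, conditions on time-dependent depth and resilience are given by Fruth et al. (2014), Alfonsi and Infante Acevedo (2014) and Lee (2026). For portfolios, Schneider and Lillo (2019) derive restrictions on time-independent cross-impact, while Ackermann et al. (2025) and Yinjun-Wang and Udell (2026) study time-dependent transient models.

Our starting point is Palmari, Lillo and Eisler (2024). They document a pronounced intraday pattern in both Almgren–Chriss coefficients. They show that the one-asset problem on $[0,T]$ is well-posed when $\sqrt\gamma\,T<\pi$, where $\gamma$ is the largest decay rate of permanent impact divided by twice the smallest temporary impact. They leave cross-impact for future work.

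An intraday pattern returns on the next day, and large orders take many days. This paper asks **for how many days a given intraday profile can be repeated before the model can be manipulated.** The mechanism is simple. Buying when permanent impact is high and selling when it is low raises the price a little each day, which benefits an existing long position. Knuteson (2019) describes these mark-to-market gains informally. The issue is when they exceed all costs, including those of building and unwinding the position.

We answer the question for deterministic linear impact, without spread or risk aversion, over $n\ge2$ whole days. The answer depends on a measure $\Lambda$ of the dispersion of permanent impact, which involves neither its rate of change nor the order of events within the day. For one asset, the problem is well-posed for $n<\pi/\Lambda-2/3$ and admits manipulation for $n\ge\pi/\Lambda+1/2$. For $d$ assets with symmetric cross-impact, we determine exactly the value of $\Lambda$ below which every profile is well-posed, and the value above which every profile admits manipulation.

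Some ingredients are classical. For one asset and smooth coefficients, the Euler–Lagrange equation is a Hill equation whose potential has mean zero. A nonzero potential of this kind is known to produce oscillation (see Magnus and Winkler, 1966), and first-order averaging suggests the scale $\pi/\Lambda$. Our reduction from $n$ days to one is the decomposition of Bott (1956). Our condition for well-posedness adapts the estimate of triangular truncation behind the stability tests of Gohberg and Krein (1970, Chapters III and VI). Convolution operators are the standard test cases for that estimate; see also Dykema et al. (2012). The main new step is a sharp inequality in the opposite direction, Lemma 2, which we have not found in the literature. It is what allows daily averages to prove that manipulation exists, with optimal constants.

Section 2 introduces the model and defines $\Lambda$. Section 3 states the results, including estimates of the horizon at which a one-asset sell program begins to contain purchases. Section 4 evaluates the bounds for exponential profiles, and Section 5 concludes. All proofs are in the Appendices.

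## 2. The market impact model and the multi-day execution problem

### 2.1. The continuous time framework

Time is measured in trading days, with nights removed. There are $d\ge1$ assets.

**Definition 1 (Profile).** A *profile* is a pair of measurable, 1-periodic functions $\theta$ (permanent impact) and $\eta$ (temporary impact), with values in the symmetric positive definite $d\times d$ matrices, such that $\theta$, $\eta$ and $\eta^{-1}$ are bounded.

Jumps between the close and the next open are allowed.

A strategy liquidating $Q\in\mathbb R^d$ in $n$ days is a deterministic trading rate $v\in L^2([0,n];\mathbb R^d)$ with $\int_0^n v_t\,dt=-Q$. Its inventory is $\zeta_t=Q+\int_0^tv_s\,ds$. The price $S_t$ is a martingale plus $\int_0^t\theta_sv_s\,ds$, and trades are executed at $S_t+\eta_tv_t$. The expected implementation shortfall is

$$
\mathcal C_n(v)=\int_0^n\big(v_t^\top\eta_tv_t-\zeta_t^\top\theta_tv_t\big)\,dt. \tag{1}
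$$

**Definition 2 (Well-posedness and manipulation).** A *round trip* is a strategy with $Q=0$. The $n$-day problem is *well-posed* if $\mathcal C_n(v)\ge c\|v\|^2$ for some $c>0$ and all round trips. It *admits manipulation* if some round trip has negative cost.

In the first case, every $Q$ has a unique optimal strategy, which depends linearly on $Q$. In the second case, the cost is unbounded below for every $Q$.

**Definition 3 (Closed cycle).** A *closed cycle* is a round trip with $\int_0^n\theta_tv_t\,dt=0$.

A closed cycle restores both the inventory and the expected price.

### 2.2. The dispersion of a profile

**Definition 4 (Dispersion).** The *dispersion* $\Lambda$ of a profile is the spectral radius of $J\bar H$, where

$$
J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix},\qquad
\bar H=\frac12\int_0^1\begin{pmatrix}\eta_t^{-1}&\eta_t^{-1}\theta_t\\ \theta_t\eta_t^{-1}&\theta_t\eta_t^{-1}\theta_t\end{pmatrix}dt .
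$$

For one asset, put

$$
\eta_H=\Big(\int_0^1\frac{dt}{\eta_t}\Big)^{-1},\qquad
m_\theta=\eta_H\int_0^1\frac{\theta_t}{\eta_t}\,dt,\qquad
s_\theta^2=\eta_H\int_0^1\frac{(\theta_t-m_\theta)^2}{\eta_t}\,dt .
$$

Then

$$
\Lambda=\sqrt{\det\bar H}=\frac{s_\theta}{2\eta_H}. \tag{2}
$$

In any dimension, $\Lambda$ is unchanged when the periods of the day are reordered. It vanishes exactly when $\theta$ is constant almost everywhere; see Appendix A.2.

## 3. Well-posedness of the multi-day execution problem

### 3.1. A single asset

**Proposition 1.** *Let $d=1$ and $n\ge2$.*

1. *If $\Lambda<\frac\pi n\left(1-\frac1{2n}\right)$, the $n$-day problem is well-posed.*
2. *If $\Lambda>\frac\pi n\left(1+\frac1{2n}\right)$, it admits manipulation.*
3. *Every number strictly between these bounds is the dispersion of a real-analytic profile that is well-posed, and of another that admits manipulation.*

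For $\Lambda>0$, the first two conditions read

$$
\frac\pi\Lambda>n+\frac12+\frac1{4n-2}
\qquad\text{and}\qquad
\frac\pi\Lambda<n-\frac12+\frac1{4n+2}.
$$

The critical horizon is therefore close to $2\pi\eta_H/s_\theta$ days. At most two integers $n\ge2$ are left undecided by $\Lambda$.

**Example 1 (Sinusoidal permanent impact).** Let $\eta$ be constant and $\theta_t=\theta_*+a\cos2\pi kt$, with $0<a<\theta_*$ and $k$ a positive integer. Then $\pi/\Lambda=2\sqrt2\,\pi\eta/a$ for every $k$. The criterion $\sqrt\gamma\,n<\pi$ gives $n<\sqrt{\pi\eta/(ka)}$. For $\eta/a=100$ and $k=1$ it certifies 17 days. Proposition 1 gives well-posedness up to 888 days and manipulation from 890 days on, for every $k$.

**Remark 1.** Part 2 needs $n\ge2$. A permanent impact that increases smoothly from open to close gives a well-posed one-day problem, however large $\Lambda$ is.

### 3.2. Several assets with cross-impact

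Define

$$
L_d(\psi)=\bigg[\sum_{j=1}^d\Big(\frac1{2\pi(j-1)+\psi}+\frac1{2\pi j-\psi}\Big)\bigg]^{-1}, \tag{3}
$$

$$
\Phi(\psi_1,\dots,\psi_d)=\psi_1\Big(1+\frac{\psi_1}{2\pi}\Big)\prod_{j=2}^d\Big(1+\frac{\psi_j}{2\pi(j-1)}\Big)\Big(1+\frac{\psi_j}{2\pi j}\Big). \tag{4}
$$

Let $U_{n,d}=\Phi(\psi_1^*,\dots,\psi_d^*)$, where

$$
\psi_j^*=\begin{cases}2\pi/n,& j<(d+1)/2,\\ \pi/n,& j=(d+1)/2,\\ 0,& j>(d+1)/2.\end{cases}
$$

**Proposition 2.** *Let $d\ge1$ and $n\ge2$.*

1. *If $\Lambda<L_d(\pi/n)$, the $n$-day problem is well-posed.*
2. *If $\Lambda>U_{n,d}$, it admits manipulation.*
3. *Every number strictly between these bounds is the dispersion of a real-analytic $d$-asset profile that is well-posed, and of another that admits manipulation.*

Proposition 1 is the case $d=1$. For two assets, $U_{n,2}=\frac{2\pi}n(1+\frac1n)$.

Since $U_{n,d}\to0$ as $n\to\infty$, a profile is free of manipulation at all horizons if and only if $\theta$ is constant almost everywhere. For fixed $d\ge2$, the two thresholds behave like $\pi/n$ and $2\pi/n$. By part 3, no criterion based on $\Lambda$ alone can remove this factor of two. For closed cycles, however, the thresholds agree to leading order.

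**Proposition 3.** *Let $d\ge1$ and $n\ge2$.*

1. *If $\Lambda\le L_d(2\pi/n)$, no closed cycle on $[0,n]$ has negative cost.*
2. *If $\Lambda>\Phi(2\pi/n,\dots,2\pi/n)$, some closed cycle on $[0,n]$ has negative cost.*
3. *For every value of $\Lambda$ strictly between these bounds, both cases occur with real-analytic $d$-asset profiles.*

For fixed $d$, these thresholds equal $2\pi/(n\pm b_d+O(1/n))$, where

$$
b_d=\sum_{j=1}^{d-1}\frac1j+\sum_{j=1}^{d}\frac1j .
$$

For small $\Lambda$, profitable closed cycles thus appear after about $2\pi/\Lambda$ days. The shape of the profile can move this date by about $b_d$ days in either direction, and $b_d$ grows like $2\log d$.

**Remark 2.** Suppose the coefficients are random and exogenous, with means that form a profile. The expected cost of a deterministic strategy is then (1) for the mean profile. Part 2 of Propositions 1–3 therefore remains valid.

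### 3.3. Monotonicity and execution cost

The dispersion also describes the optimal liquidation before well-posedness is lost.

**Proposition 4.** *Let $d=1$, $Q>0$ and $\Lambda>0$, and suppose that the $n$-day problem is well-posed. The optimal cost is*

$$
\frac{Q^2}2\,(m_\theta+s_\theta\cot\chi)
\quad\text{for some }\chi\in(0,\pi)\text{ with }|\chi-n\Lambda|\le n\Lambda^2 .
$$

*Define $\chi^*\in(0,\pi/2)$ by $m_\theta+s_\theta\cot\chi^*=\operatorname{ess\,sup}\theta$. The optimal strategy only sells if $n(\Lambda+\Lambda^2)\le\chi^*$. It buys on a set of positive measure if $(n-1)(\Lambda-\Lambda^2)>\chi^*$.*

In the terminology of Palmari et al. (2024), the problem is strongly well-posed in the first case and weakly well-posed in the second. To leading order in $\Lambda$, purchases appear at the fraction $\chi^*/\pi<1/2$ of the critical horizon.

## 4. Numerical examples

Consider the exponential profile of Palmari et al. (2024), repeated daily:

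$$
\theta_t=e^{-\alpha t},\qquad \eta_t=\kappa e^{-\alpha t},\qquad 0\le t<1 .
$$

Formula (2) gives

$$
\Lambda=\frac1{2\kappa}\sqrt{\Big(\frac{\sinh(\alpha/2)}{\alpha/2}\Big)^2-1}.
$$

For $\alpha=1$ we have $\Lambda\approx0.14677/\kappa$ and $\chi^*\approx0.3879$. Table 1 evaluates Propositions 1 and 4.

| $\kappa$ | $\pi/\Lambda$ | Only sells | Also buys, while well-posed | Well-posed | Manipulation |
|---|---|---|---|---|---|
| 1 | 21.41 | $n\le2$ | $n\ge5$ | $n\le20$ | $n\ge22$ |
| 3 | 64.22 | $n\le7$ | $n\ge10$ | $n\le63$ | $n\ge65$ |
| 10 | 214.05 | $n\le26$ | $n\ge28$ | $n\le213$ | $n\ge215$ |

*Table 1. Horizons, in days, for the exponential profile with $\alpha=1$.*

All three profiles satisfy the one-day criterion comfortably, since $\sqrt\gamma\le1.17$ within the day. Yet for $\kappa=1$, a five-day liquidation already contains purchases, and a 22-day liquidation has no optimal strategy.

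## 5. Conclusion

In the linear Almgren–Chriss model, a recurring non-constant pattern of permanent impact is compatible with the absence of manipulation only up to a finite horizon. We found the optimal bounds on that horizon in terms of the dispersion, for every number of assets and every whole number $n\ge2$ of days. For one asset, the speed at which permanent impact decays has almost no effect once the dispersion is fixed.

A model validated on one day should therefore be checked again before it is used for longer orders. Our analysis assumes that permanent impact never decays and that holding inventory is not penalized. Relaxing either assumption changes the problem, and the optimal constants in those settings remain to be found.

## References

Ackermann, J., Kruse, T., Urusov, M. (2025). Multi-asset optimal trade execution with stochastic cross-effects: An Obizhaeva–Wang-type framework. arXiv:2503.05594.

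Alfonsi, A., Infante Acevedo, J. (2014). Optimal execution and price manipulations in time-varying limit order books. *Applied Mathematical Finance* 21, 201–237.

Alfonsi, A., Schied, A., Slynko, A. (2012). Order book resilience, price manipulation, and the positive portfolio problem. *SIAM Journal on Financial Mathematics* 3, 511–533.

Almgren, R., Chriss, N. (2001). Optimal execution of portfolio transactions. *Journal of Risk* 3, 5–39.

Bott, R. (1956). On the iteration of closed geodesics and the Sturm intersection theory. *Communications on Pure and Applied Mathematics* 9, 171–206.

Dykema, K., Fang, J., Skripka, A. (2012). Upper triangular Toeplitz matrices and real parts of quasinilpotent operators. arXiv:1206.5080.

Fruth, A., Schöneborn, T., Urusov, M. (2014). Optimal trade execution and price manipulation in order books with time-varying liquidity. *Mathematical Finance* 24, 651–695.

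Gohberg, I. C., Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Huberman, G., Stanzl, W. (2004). Price manipulation and quasi-arbitrage. *Econometrica* 72, 1247–1275.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

Knuteson, B. (2019). Celebrating three decades of worldwide stock market manipulation. arXiv:1912.01708.

Lee, M. (2026). Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. arXiv:2609.02447.

Magnus, W., Winkler, S. (1966). *Hill's Equation*. Interscience.

Palmari, G., Lillo, F., Eisler, Z. (2024). Optimal execution in a time-varying environment: well-posedness and price manipulation. arXiv:2410.04867.

Schneider, M., Lillo, F. (2019). Cross-impact and no-dynamic-arbitrage. *Quantitative Finance* 19, 137–154.

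Yinjun-Wang, V., Udell, M. (2026). Convex modeling of price cross-impact over time. arXiv:2609.04712.

## Appendix A. Proofs

### A.1. Notation and two operator inequalities

For a compact self-adjoint operator $K$, set

$$
\lambda_j(K)=\sup_{\dim E=j}\ \min_{g\in E,\ \|g\|=1}\langle g,Kg\rangle .
$$

This is the $j$-th largest positive eigenvalue, or $0$ if there are fewer than $j$.

Let $\mathcal S_d$ be the class of self-adjoint operators of finite rank on $L^2([0,1];\mathbb C^m)$, for any $m$, with at most $d$ positive and at most $d$ negative eigenvalues. We identify integral operators with their kernels. For $\psi\notin2\pi\mathbb Z$, define

$$
G_\psi(t)=\tfrac12\cot\tfrac\psi2+\tfrac i2\operatorname{sgn}t,\qquad
K_\psi[A](t,s)=G_\psi(t-s)A(t,s).
$$

For integrable $f$, the function $y_t=\int_0^TG_\psi(t-s)f_s\,ds$ is the unique solution of

$$
\dot y=if,\qquad y_T=e^{i\psi}y_0. \tag{A.1}
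$$

Write $e_\xi(t)=e^{i\xi t}$. By (A.1), the kernel $G_\psi(t-s)$ on $[0,1]$ has the orthonormal eigenbasis $e_\xi$, $\xi\in\psi+2\pi\mathbb Z$, with eigenvalues $1/\xi$.

Now let $A=\sum a_\omega e_\omega e_\omega^*$ be a finite sum over $\omega\in\omega_0+2\pi\mathbb Z$. It follows that $K_\psi[A]$ has the eigenbasis $e_\xi$ with eigenvalues

$$
R(\xi)=\sum_\omega\frac{a_\omega}{\xi-\omega},\qquad \xi\in\psi+\omega_0+2\pi\mathbb Z. \tag{A.2}
$$

The next two lemmas are proved in Appendix B.

**Lemma 1.** *If $A\in\mathcal S_d$ and $0<\psi<2\pi$, then $\lambda_1(K_\psi[A])\le\|A\|/L_d(\psi)$.*

**Lemma 2.** *Let $A\in\mathcal S_d$ and $\psi_1,\dots,\psi_d\in(0,\pi]$. If $\lambda_j(K_{\pm\psi_j}[A])\le1$ for $j=1,\dots,d$ and both signs, then $\|A\|\le\Phi(\psi_1,\dots,\psi_d)$.*

### A.2. Reduction to one day

Let $h$ be a real, 1-periodic, locally square integrable function with values in the $2r\times m$ matrices. Put $\Sigma=-iJ$, with $J$ of size $2r$. This matrix is Hermitian, and its eigenvalues $1$ and $-1$ each have multiplicity $r$. Define

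$$
A(t,s)=h_t^\top\Sigma h_s,\qquad z(g)=\int_0^nh_tg_t\,dt,
$$

$$
q_n(g)=\|g\|^2-\iint_{0<s<t<n}g_t^\top h_t^\top Jh_s\,g_s\,ds\,dt .
$$

On $[0,1]$ we have $A\in\mathcal S_r$. We abbreviate $K_\psi[A]$ to $K_\psi$, and write $K_\psi^{(n)}$ for the operator with kernel $G_\psi(t-s)A(t,s)$ on $[0,n]$.

For a profile we take $r=m=d$ and

$$
h_t=\begin{pmatrix}I\\ \theta_t\end{pmatrix}(2\eta_t)^{-1/2},\qquad g_t=(2\eta_t)^{1/2}v_t .
$$

Then $z(g)=(\int v,\int\theta v)$ and

$$
h_t^\top Jh_s=(2\eta_t)^{-1/2}(\theta_t-\theta_s)(2\eta_s)^{-1/2}. \tag{A.3}
$$

Since $\int_0^1hh^\top=\bar H$, the nonzero eigenvalues of $A$ are those of $\Sigma\bar H$. Hence $\|A\|=\Lambda$. By (A.3), this vanishes exactly when $\theta$ is constant almost everywhere.

For a round trip, $\zeta_t=\int_0^tv=-\int_t^nv$, so

$$
\iint_{s<t}v_t^\top(\theta_t-\theta_s)v_s\,ds\,dt=2\int_0^n\zeta_t^\top\theta_tv_t\,dt .
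$$

Thus $q_n(g)=2\mathcal C_n(v)$ on round trips.

For general $h$, the operator $K_\pi^{(n)}$ is real and $q_n(g)=\langle g,(I-K_\pi^{(n)})g\rangle$. We use this formula also for complex $g$, for which it equals $q_n(\operatorname{Re}g)+q_n(\operatorname{Im}g)$. Then

$$
\langle g,(I-K_\psi^{(n)})g\rangle=q_n(g)-\tfrac12\cot\tfrac\psi2\;z(g)^*\Sigma z(g). \tag{A.4}
$$

Because $h$ is real, $K_{-\psi}=\overline{K_\psi}$, and these two operators have the same eigenvalues. If $0<\psi\le\alpha\le2\pi-\psi$, then $K_\alpha$ is a convex combination of them, so

$$
\lambda_1(K_\alpha)\le\lambda_1(K_\psi). \tag{A.5}
$$

**Lemma 3.** *Let $n\ge2$.*

(a) *$K_\psi^{(n)}$ is unitarily equivalent to $\bigoplus_{k=0}^{n-1}K_{(\psi+2\pi k)/n}$.*

(b) *The form $q_n$ is nonnegative on $\{z=0\}$ if and only if $\lambda_1(K_{2\pi/n})\le1$. It is coercive there if the inequality is strict.*

*Proof.* Let $E_\alpha=\{g:g_{t+1}=e^{i\alpha}g_t\text{ for }0\le t\le n-1\}$. The spaces $E_\alpha$ with $\alpha=(\psi+2\pi k)/n$, $0\le k<n$, decompose $L^2$ orthogonally.

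For $g\in E_\alpha$, solve $\dot y=ihg$ with $y_1=e^{i\alpha}y_0$. Then $y_{t+1}=e^{i\alpha}y_t$, and in particular $y_n=e^{i\psi}y_0$. By (A.1), $K_\psi^{(n)}g=h^\top\Sigma y$. This function lies in $E_\alpha$ and equals $K_\alpha g$ on $[0,1]$, which proves (a).

If $z(g)=0$, then $q_n(g)=\|g\|^2-\langle g,h^\top\Sigma y\rangle$ for every solution of $\dot y=ihg$. Moreover,

$$
\{z=0\}=\big(E_0\cap\{z=0\}\big)\oplus\bigoplus_{k=1}^{n-1}E_{2\pi k/n}.
$$

On each summand, $y$ can be chosen with the same quasi-periodicity as $g$. The summands are therefore $q_n$-orthogonal. On $E_{2\pi k/n}$ the form is that of $I-K_{2\pi k/n}$. On the first summand it is a restriction of that of $I-K_\pi$. Now (A.5) gives (b). ∎

### A.3. Proof of parts 1 and 2 of Propositions 2 and 3

For Proposition 3, combine Lemma 3(b) with Lemma 1, and with Lemma 2 for $\psi_j=2\pi/n$.

We turn to Proposition 2. If $\Lambda<L_d(\pi/n)$, Lemma 1 gives $\lambda_1(K_{\pi/n})<1$. By Lemma 3(a) and (A.5), $\lambda_1(K_\pi^{(n)})<1$. Hence $q_n$ is coercive, which proves part 1.

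For part 2, suppose there is no manipulation. Define

$$
\varphi_j=\inf\{\psi\in(0,\pi]:\lambda_j(K_\psi)\le1\},\qquad j=1,\dots,d .
$$

Closed cycles are round trips, so Lemma 3(b) gives $\varphi_j\le2\pi/n$. Lemma 2 and the continuity of $\Phi$ give $\Lambda\le\Phi(\varphi_1,\dots,\varphi_d)$. We claim that

$$
\varphi_j+\varphi_{d+1-j}\le2\pi/n. \tag{A.6}
$$

If not, choose $\psi$ with $2\pi/n-\varphi_{d+1-j}<\psi<\varphi_j$. Then $K_\psi$ has at least $j$ eigenvalues above $1$, and $K_{\psi-2\pi/n}$ has at least $d+1-j$. These are the summands $k=0$ and $k=n-1$ of $K_{n\psi}^{(n)}$, which therefore has at least $d+1$ eigenvalues above $1$.

On the other hand, $z^*\Sigma z=0$ for complex round trips. By (A.4), $I-K_{n\psi}^{(n)}$ is nonnegative on this subspace of codimension $d$. This contradiction proves (A.6).

With $\beta_j=\varphi_j/2\pi$, we have

$$
\Phi(\varphi_1,\dots,\varphi_d)=\frac{2\pi}{(d-1)!\,d!}\prod_{j=1}^d(j-1+\beta_j)(j+\beta_j). \tag{A.7}
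$$

For $i<j$ and $c\in\{0,1\}$,

$$
(i-c+\beta_i+\beta_j)(j-c)-(i-c+\beta_i)(j-c+\beta_j)=\beta_j(j-i-\beta_i)\ge0 .
$$

Replacing $(\beta_i,\beta_j)$ by $(\beta_i+\beta_j,0)$ therefore does not decrease (A.7). Do this for every pair $i<j$ with $i+j=d+1$. Then (A.6) yields $\Lambda\le U_{n,d}$. ∎

### A.4. Proof of part 3 of Propositions 2 and 3

Let $\omega_j=(2j-1)\pi$ and $c_1,\dots,c_r>0$. For $0\le t<1$, consider the column vector

$$
h_t^0=\Big(\big(\sqrt{2c_j}\cos\omega_jt\big)_{j\le r}\,;\ \mp\big(\sqrt{2c_j}\sin\omega_jt\big)_{j\le r}\Big)\in\mathbb R^{2r},
$$

extended periodically. A superscript $0$ marks the associated objects of Appendix A.2. Direct computation and (A.2) give

$$
A^0=\pm\sum_{j=1}^rc_j\big(e_{\omega_j}e_{\omega_j}^*-e_{-\omega_j}e_{-\omega_j}^*\big),\qquad
R(\xi)=\pm\sum_{j=1}^r\frac{2c_j\omega_j}{\xi^2-\omega_j^2}. \tag{A.8}
$$

The eigenvalues of $K_\psi^0$ are the values of $R$ on $\psi+\pi+2\pi\mathbb Z$. We first approximate these curves by profiles.

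**Lemma 4.** *Let $W\subset\mathbb R^{2r}$ be a subspace of codimension $d$ with $w^\top Jw'=0$ for all $w,w'\in W$. There are real-analytic $d$-asset profiles, indexed by $\varepsilon>0$, such that $\Lambda\to\max_jc_j$ and $\lambda_1(K_\psi)\to\lambda_1(K_\psi^0)$ as $\varepsilon\to0$. For small $\varepsilon$, they are well-posed if $q_n^0$ is coercive on $\{g:z^0(g)\in W\}$, and they admit manipulation if $q_n^0$ takes a negative value there.*

*Proof.* In a basis whose last vectors span $W$, the form $J$ has blocks $J_{11}$, $J_{12}$, $-J_{12}^\top$ and $0$. In that basis, take $P=(I,0)$ and $N=-(\frac12J_{11},J_{12})$. These maps $\mathbb R^{2r}\to\mathbb R^d$ satisfy $\ker P=W$ and $J=N^\top P-P^\top N$.

Put $x=Ph^0$ and $p=Nh^0$. Then

$$
p_t^\top x_s-x_t^\top p_s=(h_t^0)^\top Jh_s^0 .
$$

The components of $x$ are linearly independent and analytic on $(0,1)$, so $\hat x=x/|x|$ is defined almost everywhere. Set

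$$
\eta^\varepsilon=\tfrac12(xx^\top+\varepsilon^2I)^{-1},\qquad
\theta^\varepsilon=\frac{px^\top+xp^\top}{|x|^2+\varepsilon}-\frac{(x^\top p)\,xx^\top}{(|x|^2+\varepsilon)^2}.
$$

These symmetric matrices are even in $(x,p)$, and the trigonometric functions change sign under $t\mapsto t+1$. Hence $\eta^\varepsilon$ and $\theta^\varepsilon$ are 1-periodic and analytic on $\mathbb R$.

We have $(2\eta^\varepsilon)^{-1/2}=x\hat x^\top+O(\varepsilon)$ and $\theta^\varepsilon=O(\varepsilon^{-1/2})$. Also $\theta^\varepsilon x\to p$ boundedly almost everywhere. Therefore

$$
h^\varepsilon\to\begin{pmatrix}x\\ p\end{pmatrix}\hat x^\top\quad\text{in }L^2 .
$$

It follows that $A^\varepsilon$, $K_\psi^\varepsilon$ and $q_n^\varepsilon$ converge in norm. The limits of the first two are unitarily equivalent to $A^0\oplus0$ and $K_\psi^0\oplus0$. The limit of the third is

$$
q_n^0(\hat x^\top g)+\|g-\hat x\hat x^\top g\|^2 .
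$$

The map $g\mapsto\int_0^n(2\eta^\varepsilon)^{-1/2}g$, whose kernel consists of the round trips, converges in norm to the surjection $g\mapsto Pz^0(\hat x^\top g)$. The orthogonal projections onto the kernels thus converge in norm. Coercivity, or a negative value, on the limiting kernel therefore persists for small $\varepsilon$.

Finally, add a constant multiple of $I$ to $\theta^\varepsilon$ to make it positive definite. By (A.3), this changes neither $A^\varepsilon$ nor $q_n^\varepsilon$. ∎

Multiplying $\theta$ by $c>0$ multiplies $A$ and $\Lambda$ by $c$. A factor $c\le1$ preserves coercivity and nonnegativity of $q_n$, and a factor $c\ge1$ preserves negative values. It therefore suffices to approach each threshold.

*The lower thresholds.* Take $r=d$, the minus sign in (A.8), and $c_j=c$ for all $j$. Then

$$
R(\psi-\pi)=c/L_d(\psi).
$$

If $c>L_d(\pi/n)$, Lemma 3(a) gives a real $g$ with $q_n^0(g)<0$. Apply Lemma 4 with a Lagrangian subspace $W$ containing $z^0(g)$. This gives profiles that admit manipulation and whose dispersion tends to $c$.

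If $c>L_d(2\pi/n)$, then $\lambda_1(K_{2\pi/n}^0)>1$. Lemma 4 with any Lagrangian $W$, together with Lemma 3(b), gives closed cycles of negative cost.

*The upper thresholds.* Take the plus sign in (A.8). Given $\varphi_1,\dots,\varphi_r\in(0,\pi)$, define the $c_j$ by the partial fraction expansion of

$$
1-R(\xi)=\prod_{j=1}^r\frac{\xi^2-(\omega_j+\varphi_j)^2}{\xi^2-\omega_j^2}.
$$

The zeros and poles interlace in the variable $\xi^2$, so all $c_j$ are positive. The residue at $\xi=\pi$ gives $c_1=\Phi(\varphi_1,\dots,\varphi_r)$.

We have $R(\xi)\ge1$ exactly when $|\xi|\in(\omega_j,\omega_j+\varphi_j]$ for some $j$. Hence, for $0<\psi\le\pi$,

$$
K_{\pm\psi}^0\text{ has exactly }\#\{j:\varphi_j\ge\psi\}\text{ eigenvalues in }[1,\infty). \tag{A.9}
$$

For Proposition 3, take $r=d$ and all $\varphi_j$ slightly below $2\pi/n$. Then $\lambda_1(K_{2\pi/n}^0)<1$, and Lemmas 4 and 3(b) give the required profiles.

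For Proposition 2, take $r=\lceil d/2\rceil$ and $\varphi_j$ slightly below $\psi_j^*$ for $j\le r$. Then $c_1$ is arbitrarily close to $U_{n,d}$. By (A.9) and Lemma 3(b), $q_n^0$ is coercive on $\{z^0=0\}$. If $d=2r$, apply Lemma 4 with $W=\{0\}$.

If $d=2r-1$, then $\varphi_r<\pi/n$. By (A.9) and Lemma 3(a), a subspace on which $q_n^0\le0$ has dimension at most $2r-2$. The $q_n^0$-orthogonal complement of $\{z^0=0\}$ among real functions has dimension $2r$. It therefore contains some $g_0$ with $q_n^0(g_0)>0$. For $W=\mathbb R\,z^0(g_0)$, the form is coercive on

$$
\{z^0\in W\}=\{z^0=0\}\oplus\mathbb Rg_0 ,
$$

and Lemma 4 applies again. ∎

### A.5. Proof of Proposition 4

Solve

$$
\dot\zeta=\frac{\theta\zeta-p}{2\eta},\qquad \dot p=\theta\dot\zeta,\qquad \zeta_n=0,\quad p_n>0 .
$$

Then $(p\zeta)'=-2(\eta\dot\zeta^2-\theta\zeta\dot\zeta)$, so the cost incurred on $[t,n]$ is $p_t\zeta_t/2$. A zero of $\zeta$ in $[0,n)$ would give a nonzero round trip of zero cost. Hence $\zeta>0$ on $[0,n)$, and we may normalize $\zeta_0=Q$.

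The first variation of (1) in a direction $\phi$ vanishing at both ends is $-\int(p\phi)'=0$. By well-posedness, $\zeta$ is the optimal inventory.

Let $\chi_t\in[0,\pi)$ be the polar angle of $(p_t-m_\theta\zeta_t,\ s_\theta\zeta_t)$. Then $\chi_n=0$ and $p/\zeta=m_\theta+s_\theta\cot\chi$, which gives the cost formula with $\chi=\chi_0$. Put $\vartheta=(\theta-m_\theta)/s_\theta$. From $(p/\zeta)'=(\theta-p/\zeta)^2/2\eta$ we obtain

$$
-\dot\chi=\frac{s_\theta}{2\eta}(\cos\chi-\vartheta\sin\chi)^2=\rho\cos^2(\chi+\arctan\vartheta),\qquad
\rho=\frac{s_\theta(1+\vartheta^2)}{2\eta}.
$$

Over one day, $\rho$ has integral $2\Lambda$. If $\chi$ is held fixed, the right-hand side has integral $\Lambda$.

Freeze $\chi$ at the time when half of the daily integral of $\rho$ has accrued. Since $|\dot\chi|\le\rho$ and $\cos^2$ is 1-Lipschitz, the error over the day is at most $\int_{-\Lambda}^\Lambda|\tau|\,d\tau=\Lambda^2$. Thus

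$$
|\chi_{n-k}-k\Lambda|\le k\Lambda^2,\qquad k=1,\dots,n .
$$

Finally, $\chi$ is nonincreasing, and $\dot\zeta_t\le0$ exactly when $m_\theta+s_\theta\cot\chi_t\ge\theta_t$. This holds almost everywhere if $\chi_0\le\chi^*$. It fails on a subset of the first day of positive measure if $\chi_1>\chi^*$. The cases $k=n$ and $k=n-1$ complete the proof. ∎

## Appendix B. Inequalities for triangular truncation

### B.1. A change of time

Let $f\in L^2([0,1];\mathbb C^m)$ be a unit vector, and put $\tau(t)=\int_0^t|f|^2$. The map $Ug=(g\circ\tau)f$ is an isometry from the scalar space $L^2[0,1]$, and $U1=f$. We claim that, for $A\in\mathcal S_d$,

$$
U^*K_\psi[A]\,U=K_\psi[U^*AU]. \tag{B.1}
$$

By linearity, it suffices to take $A=ee^*$. With $Z_t=\langle e,\mathbf 1_{[0,t]}g\rangle$,

$$
\langle g,K_\psi[ee^*]g\rangle=\tfrac12\cot\tfrac\psi2\,|Z_1|^2+\operatorname{Re}\Big(i\int_0^1Z_t\,d\bar Z_t\Big).
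$$

This expression does not depend on the parametrization of the curve $Z$. Since $\mathbf 1_{[0,t]}Ug=U(\mathbf 1_{[0,\tau(t)]}g)$, the curve of $(e,Ug)$ is the curve of $(U^*e,g)$ composed with $\tau$. This proves (B.1).

### B.2. Proof of Lemma 1

This is the argument of Gohberg and Krein, with a general angle in place of $\pi$. For a unit vector $f$, (B.1) and the eigenfunction expansion of $G_\psi$ give

$$
\langle f,K_\psi[A]f\rangle=\sum_{\xi\in\psi+2\pi\mathbb Z}\frac{b_\xi}\xi,\qquad
b_\xi=\langle Ue_{-\xi},AUe_{-\xi}\rangle .
$$

The vectors $Ue_{-\xi}$ are orthonormal. Hence $|b_\xi|\le\|A\|$, and the positive and negative parts of $(b_\xi)$ each have sum at most $d\|A\|$. Under these constraints, the series is largest when $b_\xi=\|A\|\operatorname{sgn}\xi$ at the $d$ points of each sign nearest to zero. Its value is then $\|A\|/L_d(\psi)$. ∎

### B.3. Proof of Lemma 2

We show that an extremal operator exists, prove that it is a periodic convolution, and then bound its norm. Set

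$$
\mu(A)=\max_{j,\pm}\lambda_j(K_{\pm\psi_j}[A]),\qquad
\mu_*=\inf\{\mu(A):A\in\mathcal S_d,\ \|A\|=1\}.
$$

By homogeneity, it suffices to prove that $\mu_*>0$ and $1/\mu_*\le\Phi(\psi_1,\dots,\psi_d)$.

*Step 1: Existence of an extremal operator.* Since $K_\psi[-\bar A]=\overline{K_{-\psi}[A]}$, we may restrict the infimum to operators with $Af=f$ for some unit vector $f$. By (B.1), replacing $A$ by $U^*AU$ does not increase $\mu$. We may therefore restrict it further to scalar kernels with $A1=1$.

A minimizing sequence has Hilbert–Schmidt norms at most $\sqrt{2d}$. Along a subsequence, its kernels converge weakly in $L^2([0,1]^2)$ to some $A$. The operators, and their images under each $K_\psi[\cdot]$, then converge in the weak operator topology.

Each $\lambda_j$ is lower semicontinuous in this topology, being a supremum of continuous functions. Thus $\lambda_{d+1}(\pm A)=0$, so $A\in\mathcal S_d$. Also $A1=1$, $\|A\|=1$ and $\mu(A)=\mu_*$.

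Suppose that $\mu_*=0$. Then $K_\pi[A]=\frac12(K_{\psi_1}[A]+K_{-\psi_1}[A])\le0$. Let $\Pi_k$ be the projection onto functions constant on dyadic intervals of length $2^{-k}$. The quadratic form

$$
e\mapsto\operatorname{tr}\big(\Pi_kK_\pi[ee^*]\Pi_k\big)
$$

is bounded in modulus by $\|e\|^2/2$ and vanishes when $e=\Pi_ke$. It therefore tends to zero for every $e$. Since $K_\pi[A]$ is semidefinite,

$$
\|\Pi_kK_\pi[A]\Pi_k\|\le\big|\operatorname{tr}(\Pi_kK_\pi[A]\Pi_k)\big|\to0 .
$$

This forces $K_\pi[A]=0$, hence $A=0$, a contradiction.

Put $\Lambda_*=1/\mu_*$, and rescale $A$ so that $\mu(A)=1$ and $A1=\Lambda_*1$. Then

$$
\langle1,B1\rangle\le\Lambda_*\,\mu(B)\quad\text{for all scalar }B\in\mathcal S_d,\quad\text{with equality at }B=A. \tag{B.2}
$$

*Step 2: The first-order condition.* Write $A(t,s)=h_t^*\Sigma h_s$ with $h\in L^2([0,1];\mathbb C^{2d})$, and put $w=\int_0^1h$. The identity $A1=\Lambda_*1$ says that

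$$
h_t^*\Sigma w=\Lambda_*\quad\text{a.e.} \tag{B.3}
$$

Let $M$ solve $\dot M=ihh^*\Sigma M$ with $M_0=I$. Differentiation shows that $M_t^*\Sigma M_t=\Sigma$.

For $b\in L^2([0,1];\mathbb C^{2d})$, replacing $h$ by $h+\varepsilon b$ gives an operator $A+\varepsilon A'+O(\varepsilon^2)$ in $\mathcal S_d$, where

$$
A'(t,s)=b_t^*\Sigma h_s+h_t^*\Sigma b_s .
$$

Let $\Gamma$ be the set of pairs $(\alpha,g)$ with $\alpha\in\{\pm\psi_1,\dots,\pm\psi_d\}$, $K_\alpha[A]g=g$ and $\|g\|=1$. It is nonempty and compact.

We use the following standard fact (Kato, 1976, Chapter VII). Under an analytic self-adjoint perturbation, the first-order shifts of an isolated eigenvalue of finite multiplicity are the eigenvalues of the derivative compressed to its eigenspace. Terms in the definition of $\mu(A)$ that are strictly below $1$ do not attain the maximum for small $\varepsilon$. Letting $\varepsilon\downarrow0$ in (B.2) therefore gives

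$$
\langle1,A'1\rangle\le\Lambda_*\max_{(\alpha,g)\in\Gamma}\langle g,K_\alpha[A']g\rangle . \tag{B.4}
$$

For $(\alpha,g)\in\Gamma$, put $y_t=\int_0^1G_\alpha(t-s)h_sg_s\,ds$. Then $g=h^*\Sigma y$ and $\dot y=ihg$, so $y_t=M_ty_0$. Inequality (B.4) becomes

$$
\operatorname{Re}\int_0^1b_t^*\Sigma w\,dt\le\Lambda_*\max_\Gamma\ \operatorname{Re}\int_0^1b_t^*\Sigma\,M_ty_0y_0^*M_t^*\Sigma h_t\,dt .
$$

The functions $t\mapsto\Lambda_*M_ty_0y_0^*M_t^*\Sigma h_t$ form a compact subset of a finite-dimensional subspace of $L^2$. Since $b$ is arbitrary, the separation theorem places the constant function $w$ in their convex hull. Hence there is a Hermitian matrix $C$ with

$$
M_tCM_t^*\Sigma h_t=w\quad\text{a.e.} \tag{B.5}
$$

*Step 3: Translation invariance.* Put $u_t=M_t^{-1}w$ and $\tilde h_t=M_t^{-1}h_t$. By (B.5), (B.3) and $M^*\Sigma=\Sigma M^{-1}$,

$$
C\Sigma\tilde h_t=u_t,\qquad \dot u_t=-i\Lambda_*\tilde h_t\quad\text{a.e.}
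$$

Let $E\subset\mathbb C^{2d}$ be the span of all the $u_t$. The second identity shows that $\tilde h_t\in E$ almost everywhere. The first identity and the continuity of $u$ then give $C\Sigma E\supset E$. By dimension, $C\Sigma$ maps $E$ bijectively onto itself.

Let $D$ be its inverse on $E$. Then $\tilde h=Du$ and $\dot u=-i\Lambda_*Du$, so

$$
\tilde h_t=e^{-i\Lambda_*tD}Dw .
$$

The map $C\Sigma$, and hence $D$, is symmetric for the Hermitian form $x^*\Sigma x'$ on $E$. It follows that $\tilde h_t^*\Sigma\tilde h_s$ is almost everywhere a continuous function of $t-s$.

Let $V$ and $\tilde V$ be the Volterra operators whose kernels, for $s<t$, are

$$
V(t,s)=ih_t^*\Sigma h_s,\qquad
\tilde V(t,s)=i\tilde h_t^*\Sigma\tilde h_s=ih_t^*\Sigma M_tM_s^{-1}h_s .
$$

By the equation for $M$, the kernel of $V\tilde V$ is $ih_t^*\Sigma(M_t-M_s)M_s^{-1}h_s$. Thus $V\tilde V=\tilde V-V$, and

$$
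V=\tilde V-\tilde V^2+\tilde V^3-\cdots .
$$

The kernels in this series depend only on $t-s$, and the series converges uniformly. Together with self-adjointness, this gives $A(t,s)=a(t-s)$ for a bounded function $a$ on $[-1,1]$.

The identity $A1=\Lambda_*1$ now reads $\int_{t-1}^ta=\Lambda_*$ for $0\le t\le1$. Differentiating gives $a(t)=a(t-1)$ almost everywhere. Therefore

$$
A=\sum_{k\in\mathbb Z}a_k\,e_{2\pi k}e_{2\pi k}^*,\qquad a_0=\Lambda_*,
$$

with at most $d$ positive and at most $d$ negative coefficients.

*Step 4: The convolution case.* Fix $0<\rho<1$ and set

$$
F(\xi)=1-\rho\sum_k\frac{a_k}{\xi-2\pi k}.
$$

By (A.2) and $\mu(A)=1$, the function $F$ is positive on $\pm\psi_1+2\pi\mathbb Z$. It tends to $-\infty$ just to the right of $2\pi k$ if $a_k>0$, and just to the left if $a_k<0$.

Each pole $2\pi k$ therefore has an adjacent zero $2\pi k+\delta_k$, where $\delta_k$ has the sign of $a_k$ and $|\delta_k|<\psi_1\le\pi$. These zeros are distinct, and by degree there are no others. Hence

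$$
F(\xi)=\prod_{a_k\ne0}\frac{\xi-2\pi k-\delta_k}{\xi-2\pi k},
$$

and $F<0$ between $2\pi k$ and $2\pi k+\delta_k$. Comparing residues at zero gives

$$
\rho\Lambda_*=\delta_0\prod_{k\ne0,\ a_k\ne0}\Big(1+\frac{\delta_k}{2\pi k}\Big). \tag{B.6}
$$

If $j$ of the $\delta_k$ exceeded $\psi_j$, then (A.2) would give $\lambda_j(K_{\psi_j}[A])>1$. So the $j$-th largest positive $\delta_k$ is at most $\psi_j$. The same bound holds for the absolute values of the negative $\delta_k$, by using $-\psi_j$.

All factors in (B.6) are positive. Discard those below $1$. There remain at most $d-1$ factors with $k>0$ and $\delta_k>0$, and at most $d$ factors with $k<0$ and $\delta_k<0$. Moving their indices to the consecutive integers nearest to zero does not decrease the product. After padding with zeros,

$$
\rho\Lambda_*\le\frac{2\pi}{(d-1)!\,d!}\prod_{j=1}^d\Big(j-1+\frac{x_j}{2\pi}\Big)\Big(j+\frac{x_j'}{2\pi}\Big).
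$$

Here $(x_j)$ lists $\delta_0$ and the retained positive $\delta_k$, and $(x_j')$ lists the absolute values of the retained negative ones.

For $c<c'$ and $x\ge x'$,

$$
(c+x)(c'+x')-(c+x')(c'+x)=(c'-c)(x-x')\ge0 .
$$

Sorting each list in decreasing order therefore does not decrease the product. After sorting, $x_j\le\psi_j$ and $x_j'\le\psi_j$. By (A.7), $\rho\Lambda_*\le\Phi(\psi_1,\dots,\psi_d)$. Letting $\rho\uparrow1$ completes the proof. ∎

**Remark 3.** Lemma 2 is sharp whenever $\pi>\psi_1\ge\dots\ge\psi_d>0$. The operator used for the upper thresholds in Appendix A.4, with $r=d$ and $\varphi_j=\psi_j$, satisfies its hypotheses and has the eigenvalue $\Phi(\psi_1,\dots,\psi_d)$.
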